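\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\st}{\le_{\mathrm{st}}}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\Hess}{Hess}

\title{Efron's monotonicity property under truncation:\\ a characterization for measures on $\RR^n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random vector has Efron's monotonicity property if its conditional law, given the sum of its coordinates, increases stochastically with that sum. In the plane, the Hessian condition of Saumard and Wellner amounts to requiring this property after every truncation to a rectangle. We characterize this hereditary form of the property for all probability measures on $\RR^n$. It holds if and only if each coordinate has nonnegative covariance with the sum whenever the coordinates and the sum are confined to bounded intervals. For densities $e^{-\varphi}$ on an open box with $\varphi\in C^2$, we deduce a necessary and sufficient kernel condition when $n=3$. For $\varphi\in C^3$ and every $n$ we obtain a pointwise sufficient condition: the Hessian of $\varphi$ should satisfy Frostman's maximum principle, with a margin determined by the third derivatives. The required margin is zero for $n=2$ and cannot be omitted for $n=3$.
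\end{abstract}

\tableofcontents

\section{Introduction: a hereditary monotonicity property}

Saumard and Wellner established the following criterion.

\begin{thm}[{\cite[Theorem 3.1 and Corollary 3.1]{SW}}]\label{thm:SW}
Let $(X_1,X_2)$ have density $e^{-\varphi}$ on $\RR^2$, with $\varphi\in C^2$ satisfying the domination conditions D1 and D2 of \cite{SW}. If
\begin{equation}\label{eq:SW}
\partial^2_{11}\varphi\ge\partial^2_{12}\varphi
\qquad\text{and}\qquad
\partial^2_{22}\varphi\ge\partial^2_{12}\varphi ,
\end{equation}
then $s\mapsto\EE[\Psi(X_1,X_2)\mid X_1+X_2=s]$ is nondecreasing for every bounded Borel function $\Psi$ that is nondecreasing in both variables.
\end{thm}

Efron \cite{Efron} had reached the same conclusion for any number of independent log-concave variables. This paper determines what takes the place of \eqref{eq:SW} for an arbitrary law on $\RR^n$.

Let $X=(X_1,\dots,X_n)$ with $n\ge2$, and write $S(x)=x_1+\dots+x_n$ and $S=S(X)$. For probability measures on $\RR^n$, the relation $\mu\st\nu$ means that $\int\Psi\,d\mu\le\int\Psi\,d\nu$ for all bounded, Borel, coordinatewise nondecreasing $\Psi$. We say that $X$ has the \emph{monotonicity property} if its conditional laws $\mu_s$ given $S=s$ satisfy $\mu_s\st\mu_t$ for all $s<t$ in a set that carries the law of $S$.

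A \emph{box} is a product of $n$ intervals of any kind. A \emph{cell} is a set $\{x\in B: S(x)\in I\}$, where $B$ is a box and $I$ an interval. We say that $X$ has the \emph{hereditary property} if the law of $X$ given $X\in B$ has the monotonicity property for every box $B$ of positive probability, $B=\RR^n$ included. The same is then true for cells. For smooth positive densities on the plane, \eqref{eq:SW} is equivalent to the hereditary property (Corollary \ref{cor:plane}).

Our main result, Theorem \ref{thm:main}, states that $X$ has the hereditary property if and only if
\begin{equation}\label{eq:cov}
\cov(X_i,S\mid X\in D)\ge0
\quad\text{for all $i$ and all bounded cells $D$ of positive probability.}
\end{equation}
No density, smoothness, moment or convexity assumption is made. The truncations are essential: without them the problem does not reduce to single coordinates when $n\ge3$ (Example \ref{ex:marginals}), and we do not characterize the monotonicity property on its own.

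We then turn \eqref{eq:cov} into conditions on $\varphi$, for densities $e^{-\varphi}$ on an open cell. When $n=3$ and $\varphi\in C^2$, Theorem \ref{thm:three} gives a necessary and sufficient condition in terms of second derivatives and Hoeffding's kernel. It is met by some laws for which no $\mu_s$ is log-concave (Example \ref{ex:osc}). For every $n$ and $\varphi\in C^3$, Theorem \ref{thm:local} gives the sufficient condition
\[
\gamma(\Hess\varphi(x))\ge\big(13\,\tau(x)\log n\big)^{2/3}\qquad\text{for all }x .
\]
Here $\gamma(H)$ is the margin by which the matrix $H$ satisfies the maximum principle of potential theory, and $\tau$ measures certain third derivatives of $\varphi$. For $n=2$ this inequality is exactly \eqref{eq:SW}. For $n=3$ it covers laws that escape every criterion of the form ``the Hessian lies in a given convex set'' (Example \ref{ex:slow}). Corollary \ref{cor:average} replaces the third derivatives by averages of the Hessian over sets of codimension two. Proposition \ref{prop:necessary} shows in what sense the maximum principle is necessary.

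Several authors have studied dependent summands. Shanthikumar \cite{Shanthikumar} extended Efron's theorem by comparing successive conditional laws. Pellerey and Navarro \cite{PN} gave conditions under which individual summands increase with the sum, in the stochastic or the likelihood ratio order; the planar link with total positivity can be found there. Particular copulas are treated in \cite{OPSS}, and conditional means in mixture models in \cite{DOR}. On $\{0,1\}^n$, strongly Rayleigh measures have the monotonicity property \cite{BBL}.

The closest antecedent of our proof is the induction of Feder and Mihail \cite{FM} for balanced matroids, in which one conditions on a coordinate that is positively correlated with the test function. For binary vectors, Theorem \ref{thm:main} is essentially their argument. For a general law that induction need not terminate. We replace it by the study of an extremal pair of measures, in the spirit of the approach to localization in \cite{FG}, and conclude with Hoeffding's identity.

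Theorem \ref{thm:main} also connects two applications. In conditional mean risk sharing \cite{DD}, one wants each share $\EE[X_i\mid S]$ to increase with the total loss. In regression with measurement error \cite{HS}, one wants a monotone regression function to stay monotone when only a sum is recorded. The first requirement concerns $n$ linear functions and the second concerns arbitrary monotone ones. If the first survives every selection of the population by ranges of the $X_i$, then so does the second.

\section{Covariance identities and inequalities}\label{sec:tools}

This section lists the facts about covariances that we need. Their proofs are postponed to Section \ref{sec:proofs}. The first identities go back to Hoeffding \cite{Hoeffding}; see also \cite[Section 2]{SW}.

For a random variable $Y$ with values in $[y_0,y_1]$ and distribution function $G$, put
\[
K(y,y')=G(y\wedge y')-G(y)G(y')\ge0,\qquad
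\langle a,b\rangle=\int_{y_0}^{y_1}\!\!\int_{y_0}^{y_1}K(y,y')\,a(y)\,b(y')\,dy\,dy' .
\]

\begin{prop}\label{prop:hoeffding}
For bounded random variables $W$ and $U$,
\begin{equation}\label{eq:layer}
\cov(W,U)=\int_\RR\cov(W,\one_{\{U>c\}})\,dc .
\end{equation}
For $Y$ as above and $a,b\in C^1[y_0,y_1]$,
\begin{equation}\label{eq:kernel}
\cov(\one_{\{Y>y\}},b(Y))=\int K(y,y')\,b'(y')\,dy',\qquad
\cov(a(Y),b(Y))=\langle a',b'\rangle .
\end{equation}
\end{prop}

Truncation adds two boundary terms to an identity of Menz and Otto \cite{MO}.

\begin{cor}\label{cor:density}
If $Y$ has density $f\propto e^{-V}$ on $[y_0,y_1]$, with $V\in C^2[y_0,y_1]$, then
\begin{equation}\label{eq:density}
f(y)=\int K(y,y')V''(y')\,dy'+f(y_0)(1-G(y))+f(y_1)G(y).
\end{equation}
\end{cor}

For intervals, $A<A'$ means that every point of $A$ is smaller than every point of $A'$. As in \cite{BSS}, a pair $(U,T)$ is called \emph{totally positive} if
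\begin{equation}\label{eq:TP}
\PP(U\in A',T\in I)\,\PP(U\in A,T\in I')\le\PP(U\in A,T\in I)\,\PP(U\in A',T\in I')
\end{equation}
for all intervals $A<A'$ and $I<I'$. The next statement is a covariance version of the description of the likelihood ratio order by conditioning; compare \cite{Whitt}.

\begin{prop}\label{prop:TP}
Let $U$ and $T$ be bounded. Suppose that $\cov(U,T\mid U\in A,\,T\in I)\ge0$ for all intervals $A,I$ such that the conditioning event has positive probability. Then $(U,T)$ is totally positive.
\end{prop}

The last tool is a standard moment version of the Brascamp--Lieb inequality.

\begin{prop}\label{prop:BL}
Let $e^{-\psi}$ be a probability density on a bounded open convex set $O\subset\RR^d$. Suppose that $\psi\in C^2(O)$ and $\Hess\psi\ge g\,\Id$, where $g$ is continuous and $\inf g>0$. Then for Lipschitz $f$ and $p\ge2$, with expectations and norms taken under this density,
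\[
\|f-\EE f\|_p\le\sqrt2\,p\,\big\|g^{-1/2}|\nabla f|\big\|_p .
\]
\end{prop}

We also use three classical facts \cite{Strassen,KKO}. The order $\st$ can be tested on bounded continuous nondecreasing functions. It is closed under weak limits. Finally, $\mu\st\nu$ if and only if there are random vectors $Y\le Y'$ with laws $\mu$ and $\nu$.

\section{The hereditary property for general measures on $\RR^n$}

\subsection{A general characterization}

\begin{thm}\label{thm:main}
For any random vector $X$ in $\RR^n$ the following are equivalent. Only boxes and cells of positive probability are considered.
\begin{description}
\item[(i)] $X$ has the hereditary property.
\item[(ii)] For every bounded box $B$ and every $i$, the function $s\mapsto\EE[X_i\mid S=s,\,X\in B]$ is nondecreasing on a set that carries the law of $S$ given $X\in B$.
\item[(iii)] For every bounded cell $D$ and every $i$, $\cov(X_i,S\mid X\in D)\ge0$.
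\item[(iv)] For every box $B$ and every $i$, the pair $(X_i,S)$ is totally positive given $X\in B$.
\end{description}
\end{thm}

The main step is a comparison of two measures. A \emph{cut} is a set $R=\{x:x_i>c\}$. For probability measures on $\RR^n$, write $\mu\preceq\nu$ if
\begin{equation}\label{eq:cut}
\mu(B\cap R)\,\nu(B\setminus R)\le\mu(B\setminus R)\,\nu(B\cap R)
\quad\text{for all boxes $B$ and all cuts $R$.}
\end{equation}
This relation is preserved when both measures are conditioned on a box that both of them charge.

It is also closed under weak limits. Indeed, let $(\mu,\nu)$ be the limit, and call a real number $c$ regular if $\mu+\nu$ charges none of the hyperplanes $\{x_j=c\}$. Inequality \eqref{eq:cut} passes to the limit when the threshold of $R$ and the endpoints of the sides of $B$ are regular. Regular numbers are dense, so the indicator of any box or cut is a pointwise limit of indicators of such boxes or cuts. Dominated convergence gives \eqref{eq:cut} in general.

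\begin{prop}\label{prop:compare}
If $\mu\preceq\nu$ and $\mu$ is carried by a hyperplane $\{S=s\}$, then $\mu\st\nu$.
\end{prop}

\begin{proof}
By conditioning on larger and larger cubes, we may assume that both measures are carried by a compact cube $C$. Let $\Psi$ be continuous and nondecreasing. Let $\mathcal P$ be the set of all pairs $(\mu,\nu)$ of probability measures on $C$ such that $\mu\preceq\nu$ and $\mu\{S=s\}=1$. This set is nonempty and weakly compact. We show that the maximum over $\mathcal P$ of the continuous functional
\[
\Delta(\mu,\nu)=\mu(\Psi)-\nu(\Psi)
\]
is at most $0$. From now on $(\mu,\nu)$ denotes a maximizer for which $v(\nu)=\sum_j\var_\nu(x_j)$ is as small as possible.

Fix a cut $R=\{x_i>c\}$ and put
\[
p=\mu(R),\qquad q=\nu(R),\qquad \kappa_i(c)=\cov_\mu(\Psi,\one_R).
\]
Taking $B=\RR^n$ in \eqref{eq:cut} gives $p\le q$. Superscripts $+$ and $-$ will denote conditioning on $R$ and on its complement, both of which are boxes. There are three cases.

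\emph{Case 1: $p=0$.} Then $\kappa_i(c)=0$.

\emph{Case 2: $p>0$ and $q=1$.} The pair $(\mu^+,\nu^+)=(\mu^+,\nu)$ belongs to $\mathcal P$. By maximality $\mu^+(\Psi)\le\mu(\Psi)$, and so $\kappa_i(c)\le0$.

\emph{Case 3: $0<p\le q<1$.} Both $(\mu^+,\nu^+)$ and $(\mu^-,\nu^-)$ belong to $\mathcal P$. Since $\kappa_i(c)=p(1-p)\{\mu^+(\Psi)-\mu^-(\Psi)\}$, we have
\[
\Delta(\mu,\nu)=q\,\Delta(\mu^+,\nu^+)+(1-q)\,\Delta(\mu^-,\nu^-)-\frac{q-p}{p(1-p)}\,\kappa_i(c).
\]
If $\kappa_i(c)\ge0$, both conditioned pairs are therefore maximizers. But $\nu^+$ and $\nu^-$ have different means, so $q\,v(\nu^+)+(1-q)\,v(\nu^-)<v(\nu)$. This contradicts the choice of $(\mu,\nu)$. Hence $\kappa_i(c)<0$.

Thus $\kappa_i\le0$ everywhere. On the other hand $S$ is constant under $\mu$, and \eqref{eq:layer} gives
\[
\sum_{i=1}^n\int_\RR\kappa_i(c)\,dc=\cov_\mu(\Psi,S)=0 .
\]
So for each $i$, Case 3 occurs only for a Lebesgue null set of thresholds. It does occur whenever
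\[
\min_{x\in\operatorname{supp}\nu}x_i<c<\max_{x\in\operatorname{supp}\mu}x_i ,
\]
so these $n$ intervals are empty. Every point of the support of $\mu$ is then coordinatewise below every point of the support of $\nu$, and $\Delta(\mu,\nu)\le0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
On a bounded box, $x_i$ agrees with a bounded nondecreasing function, so (i) implies (ii). A nondecreasing function of $S$ has nonnegative covariance with $S$, also after conditioning on $S\in I$, so (ii) implies (iii). By Proposition \ref{prop:TP}, (iii) implies (iv) for bounded boxes. Unbounded boxes follow by exhaustion.

Assume (iv). This condition is inherited by the law of $X$ given any box, so it suffices to prove the monotonicity property for $X$ itself. Write $\mu_I$ for the law of $X$ given $S\in I$. With $A=(-\infty,c]$ and $A'=(c,\infty)$, inequality \eqref{eq:TP} says that $\mu_I\preceq\mu_{I'}$ whenever $I<I'$ and both laws are defined.

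Let $I_k(s)$ be the half-open dyadic interval of length $2^{-k}$ that contains $s$. Apply the martingale convergence theorem to a countable convergence-determining family of test functions. It shows that $\mu_{I_k(s)}\to\mu_s$ weakly for all $s$ in a set that carries the law of $S$. We may also assume that $\mu_s\{S=s\}=1$ on this set. If $s<t$ belong to it, then $I_k(s)<I_k(t)$ for large $k$, so $\mu_s\preceq\mu_t$. Proposition \ref{prop:compare} gives $\mu_s\st\mu_t$.
\end{proof}

\begin{rem}\label{rem:TV}
By (iii), the hereditary property is preserved by limits in total variation.
\end{rem}

\subsection{Densities, and the planar criterion revisited}

From now on $\Omega$ is a nonempty \emph{open cell}, that is, a cell defined by $n+1$ open intervals. For instance, $\Omega$ may be $\RR^n$, an orthant or a cube. An \emph{inner cell} is a nonempty set
\begin{equation}\label{eq:inner}
D=\{x:\ a_j<x_j<b_j\text{ for all }j,\quad a<S(x)<b\}
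\end{equation}
whose $n+1$ intervals have compact closures inside the corresponding intervals of $\Omega$.

Suppose that $X\in\Omega$ has a density that is positive and continuous on $\Omega$. Given $X\in D$, the pair $(X_i,S)$ has a density $F=F_{i,D}$ that is positive and continuous on the polygon
\[
\Pi=\Big\{(u,s):\ a_i<u<b_i,\quad a<s<b,\quad \sum_{j\ne i}a_j<s-u<\sum_{j\ne i}b_j\Big\}
\]
and vanishes elsewhere. We say that $\log F$ is \emph{locally supermodular} if
\begin{equation}\label{eq:super}
F(u,s')F(u',s)\le F(u,s)F(u',s')\qquad(u<u',\ s<s')
\end{equation}
holds in a neighbourhood of each point of $\Pi$.

In that case \eqref{eq:super} holds everywhere. Indeed, if $(u,s')$ and $(u',s)$ lie in $\Pi$, then so does the rectangle $[u,u']\times[s,s']$, which can be divided into small ones. The covariance of the two coordinates under $F$ equals
\begin{equation}\label{eq:sym}
\int_{u<u',\,s<s'}(u'-u)(s'-s)\big\{F(u,s)F(u',s')-F(u,s')F(u',s)\big\}\,du\,du'\,ds\,ds',
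\end{equation}
and is then nonnegative.

\begin{cor}\label{cor:super}
Let $X\in\Omega$ have a density that is positive and continuous on $\Omega$. Then $X$ has the hereditary property if and only if $\log F_{i,D}$ is locally supermodular for every $i$ and every inner cell $D$.
\end{cor}

\begin{proof}
Necessity follows from (iv) by shrinking the four intervals in \eqref{eq:TP} to points. Conversely, \eqref{eq:sym} gives (iii) for inner cells. Up to a null set, any bounded cell of positive probability meets $\Omega$ in an increasing union of inner cells, so (iii) holds in general.
\end{proof}

For $n=2$ we have $F_{1,D}(u,s)\propto e^{-\varphi(u,s-u)}$ on $\Pi$. Hence $\partial_u\partial_s\log F_{1,D}=\partial^2_{22}\varphi-\partial^2_{12}\varphi$, and similarly for $i=2$. This gives Theorem \ref{thm:SW} without domination conditions, and with a converse.

\begin{cor}\label{cor:plane}
A probability density $e^{-\varphi}$ on an open cell $\Omega\subset\RR^2$, with $\varphi\in C^2(\Omega)$, has the hereditary property if and only if \eqref{eq:SW} holds on $\Omega$.
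\end{cor}

\subsection{A kernel condition on $\RR^3$}

Let $\{i,j,k\}=\{1,2,3\}$. Consider a nondegenerate compact segment in $\Omega$ along which $x_i$ and $S$ are constant, parametrized by $y=x_j\in[y_0,y_1]$. Let $f$ be the probability density on $[y_0,y_1]$ proportional to $e^{-\varphi}$, with $G$ and $\langle\cdot,\cdot\rangle$ as in Section \ref{sec:tools}. On the segment define
\[
M_{lm}=\partial^2_{lm}\varphi-\partial^2_{im}\varphi,\qquad l,m\in\{j,k\}.
\]

\begin{thm}\label{thm:three}
A probability density $e^{-\varphi}$ on an open cell $\Omega\subset\RR^3$, with $\varphi\in C^2(\Omega)$, has the hereditary property if and only if
\begin{equation}\label{eq:three}
\begin{split}
&\langle M_{jj},M_{kk}\rangle-\langle M_{jk},M_{kj}\rangle\\
&\qquad+f(y_0)\int(1-G)M_{ll}\,dy+f(y_1)\int G\,M_{mm}\,dy+\one_{\{l\ne m\}}f(y_0)f(y_1)\ \ge\ 0
\end{split}
\end{equation}
for every $i$, every such segment, and all $l,m\in\{j,k\}$.
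\end{thm}

\begin{proof}
Take $(i,j,k)=(1,2,3)$ and an inner cell \eqref{eq:inner}. Put
\[
V(y,u,s)=\varphi(u,y,s-u-y),\qquad L(u,s,y_0,y_1)=\log\int_{y_0}^{y_1}e^{-V}dy .
\]
Subscripts on $V$ and $L$ denote derivatives, and $\EE$ is integration against $f$. Up to a constant, $\log F_{1,D}(u,s)$ is $L$ evaluated at
\[
y_0=\max(a_2,s-u-b_3),\qquad y_1=\min(b_2,s-u-a_3).
\]
Away from at most two lines, these endpoints are locally affine in $s-u$, with slopes $\varepsilon_0,\varepsilon_1\in\{0,1\}$. Since $L_{y_0}=-f(y_0)$ and $L_{y_1}=f(y_1)$,
\[
\partial_u\log F_{1,D}=L_u+\varepsilon_0f(y_0)-\varepsilon_1f(y_1).
\]
When $s$ increases across an exceptional line, $\varepsilon_0$ rises or $\varepsilon_1$ falls, so this derivative jumps upwards. Hence $\log F_{1,D}$ is locally supermodular if and only if its mixed derivative is nonnegative away from these lines. That derivative is
\begin{equation}\label{eq:mixed}
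L_{us}+\sum_{r=0,1}\varepsilon_r(\partial_u-\partial_s-\partial_{y_r})L_{y_r}-2\varepsilon_0\varepsilon_1f(y_0)f(y_1).
\end{equation}

To compute the first term, note that
\begin{gather*}
V_{us}=-M_{33},\qquad V_{uy}=M_{33}-M_{32},\qquad V_{sy}=M_{23}-M_{33},\\
V_{yy}=M_{22}-M_{23}-M_{32}+M_{33}.
\end{gather*}
In $L_{us}=-\EE V_{us}+\cov(V_u,V_s)$, apply \eqref{eq:density} to the expectation and \eqref{eq:kernel} to the covariance. This gives
\[
L_{us}=\langle M_{22},M_{33}\rangle-\langle M_{23},M_{32}\rangle+f(y_0)\int(1-G)M_{33}\,dy+f(y_1)\int G\,M_{33}\,dy .
\]
Next let $W=V_s+V_y-V_u$, so that $\partial_yW=M_{22}-M_{33}$. Using $\EE V_y=f(y_0)-f(y_1)$, we obtain
\begin{align*}
(\partial_u-\partial_s-\partial_{y_0})L_{y_0}&=f(y_0)\{\EE W-W(y_0)+f(y_1)\},\\
(\partial_u-\partial_s-\partial_{y_1})L_{y_1}&=f(y_1)\{W(y_1)-\EE W+f(y_0)\}.
\end{align*}
Moreover $\EE W-W(y_0)=\int(1-G)\,\partial_yW\,dy$ and $W(y_1)-\EE W=\int G\,\partial_yW\,dy$. Therefore \eqref{eq:mixed} is the left side of \eqref{eq:three}, with $l=3-\varepsilon_0$ and $m=3-\varepsilon_1$.

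Every segment and every pair $(\varepsilon_0,\varepsilon_1)$ arises from some inner cell. At each end of the segment, place the face in direction $2$ or $3$ at the endpoint, as required, and the other face slightly beyond it. Corollary \ref{cor:super} completes the proof.
\end{proof}

\subsection{Examples}

\begin{ex}[Truncations are needed]\label{ex:marginals}
Let $W$ be uniform on the three cyclic shifts of $(1,0,-1)$. Let $X$ be $W$ or $\frac13(1,1,1)-W$ according to an independent fair coin. Then $S\in\{0,1\}$. Passing from $S=0$ to $S=1$ shifts the law of each coordinate upwards by $1/3$. Yet no atom of $\mu_1$ dominates an atom of $\mu_0$, so the monotonicity property fails.
\end{ex}

\begin{ex}[Conditional laws that are not log-concave]\label{ex:osc}
On $\RR^3$ let, up to a constant,
\[
\varphi(x)=\tfrac12|x|^2+2(x_1-x_3)^2+\eta^2\cos(\xi\cdot x/\eta),\qquad \xi=(2,-\tfrac14,1),\quad\eta>0 .
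\]
Where the cosine equals $1$, the second derivative of $\varphi$ along $(1,-2,1)$ is $6-49/4<0$. So no $\mu_s$ is log-concave. We claim that the hereditary property holds for small $\eta$.

For each $i$ we have $M=M^0+\theta M^1$, where $\theta=-\cos(\xi\cdot x/\eta)$ and $M^0,M^1$ are constant matrices. Direct computation gives $\det M^0=9$, $\det M^1=0$ and $M_{ll}\ge7/16$. Below, $C$ denotes constants independent of $\eta$ and of the segment.

Let $\sigma^2=\langle1,1\rangle$ be the variance of $f$. The coordinates of $\xi$ are distinct, so on each segment $\theta$ has a primitive bounded by $C\eta$. By \eqref{eq:kernel} and the Cauchy--Schwarz inequality, $|\langle1,\theta\rangle|\le C\eta\sigma$. Integrating \eqref{eq:density} gives
\[
f(y_0)\int(1-G)\,dy+f(y_1)\int G\,dy\ge1-C\sigma^2 .
\]
So the left side of \eqref{eq:three} is at least $9\sigma^2-C\eta\sigma+\frac7{16}(1-C\sigma^2)_+$. This is nonnegative when $\sigma\ge C\eta/9$, and it equals $\frac7{16}+O(\eta^2)$ otherwise. The claim follows from Theorem \ref{thm:three}.
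\end{ex}

\section{Quantitative conditions on the Hessian}

\subsection{A pointwise criterion in every dimension}

A symmetric $n\times n$ matrix $H$ satisfies \emph{Frostman's maximum principle} if, for every probability vector $v$, the largest coordinate of $Hv$ is attained on the support of $v$. See \cite{CD,Ninomiya} for this notion. Let $\Sigma_J$ be the set of probability vectors supported in $J\subset\{1,\dots,n\}$, and define
\[
\gamma(H)=\min_{J\ne\emptyset,\ i\notin J}\ \min_{v\in\Sigma_J}\ \max_{j\in J}\ \big\{(Hv)_j-(Hv)_i\big\}.
\]
Thus $\gamma(H)$ is the least of the values of finitely many matrix games. The maximum principle holds if and only if $\gamma(H)\ge0$. For $n=2$ we have $\gamma(H)=\min(H_{11},H_{22})-H_{12}$.

The function $\gamma$ is positively homogeneous. It does not decrease when a nonnegative diagonal matrix is added, or when $H$ is replaced by a principal submatrix of order at least two. It also satisfies
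\begin{equation}\label{eq:lip}
|\gamma(H+N)-\gamma(H)|\le\max_{i,j,k}|N_{jk}-N_{ik}| .
\end{equation}
The following lemma is a finite form of the classical link between the maximum principle and positivity of the energy \cite{Ninomiya}.

\begin{lem}\label{lem:energy}
Suppose that $\gamma(H)\ge0$. Then $\gamma(H+t\,\Id)>0$ for all $t>0$, and $z^\top Hz\ge\gamma(H)|z|^2$ whenever $S(z)=0$.
\end{lem}

\begin{proof}
Adding $t\,\Id$ strictly increases $Hv$ on the support of $v$ and does not change it elsewhere. So all the maximal coordinates of $(H+t\,\Id)v$ lie in the support of $v$. The first claim follows by compactness of $\Sigma_J$.

By \eqref{eq:lip}, the matrix $H-\gamma(H)\Id$ also satisfies the maximum principle. It is therefore enough to show that the maximum principle implies positive semidefiniteness on $\{S=0\}$. Suppose it does not. Then there are $t>0$ and $z\ne0$ with $S(z)=0$ such that $(H+t\,\Id)z$ is a constant vector. After scaling, $z=v-v'$, where $v$ and $v'$ are probability vectors with disjoint supports. The vectors $(H+t\,\Id)v$ and $(H+t\,\Id)v'$ have their maxima at the same coordinates. These coordinates must lie in both supports, which is impossible.
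\end{proof}

For $\varphi\in C^3(\Omega)$ put
\[
\tau(x)=\max_{i,j,k}\ \max\Big\{\big|z\cdot\nabla(\partial^2_{jk}\varphi-\partial^2_{ik}\varphi)(x)\big|:\ |z|\le1,\ S(z)=0,\ z_1z_2\cdots z_n=0\Big\}.
\]
When $n=2$ the only admissible $z$ is $0$, so $\tau=0$.

\begin{thm}\label{thm:local}
Let $\Omega\subset\RR^n$ be an open cell, and let $\varphi\in C^3(\Omega)$ satisfy
\begin{equation}\label{eq:local}
\gamma(\Hess\varphi(x))\ge\big(13\,\tau(x)\log n\big)^{2/3}\qquad\text{for all }x\in\Omega .
\end{equation}
Then the hereditary property holds for every probability density proportional to
\begin{equation}\label{eq:weighted}
e^{-\varphi(x)}\rho_1(x_1)\cdots\rho_n(x_n)\,\one_\Omega(x),\qquad\rho_j:\RR\to[0,\infty)\text{ log-concave.}
\end{equation}
\end{thm}

The case $\varphi=0$ is Efron's theorem for $n$ independent log-concave variables.

\begin{proof}
We use induction on $n\ge2$. The case $n=2$ is treated along the way.

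\emph{Step 1: reductions.} We verify (iii) of Theorem \ref{thm:main}, and by symmetry we take $i=1$. It is enough to consider inner cells. Multiplying $\rho_j$ by the indicator of an interval keeps it log-concave. So we must show that $\cov(X_1,S)\ge0$ under a density proportional to $e^{-\varphi}\prod_j\rho_j\,\one_D$, where $D$ is an inner cell \eqref{eq:inner} and $\rho_j$ has support $[a_j,b_j]$.

This inequality passes to $L^1$ limits of densities with uniformly bounded supports. We convolve each $\rho_j$ with a narrow, smooth, compactly supported log-concave kernel, which preserves log-concavity, and we enlarge $[a_j,b_j]$ accordingly. We may thus assume that $\rho_j$ is smooth on $\RR$ and positive exactly on $(a_j,b_j)$. We also add $\epsilon|x|^2$ to $\varphi$, which preserves \eqref{eq:local}. By Lemma \ref{lem:energy}, the function $g=\gamma(\Hess\varphi)$ is then positive on $\overline D$.

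The density of $(X_1,S)$ on $\Pi$ is proportional to $\rho_1(u)Z(u,s)$, where, with $y=(y_2,\dots,y_n)$,
\[
Z(u,s)=\int_{y_2+\dots+y_n=s-u}e^{-\varphi(u,y)}\prod_{j\ge2}\rho_j(y_j)\,dy .
\]
For $n=2$ the integral is an evaluation. The function $Z$ is positive and $C^1$ on $\Pi$. By \eqref{eq:sym}, it suffices to show that for fixed $u$ the continuous function $\Lambda(s)=\partial_u\log Z(u,s)$ is nondecreasing.

\emph{Step 2: a lower bound for the growth of $\Lambda$.} Let $\nu_s$ be the law of $Y=(X_2,\dots,X_n)$ given $X_1=u$ and $S=s$. For any probability vector $w=(w_2,\dots,w_n)$, parametrize the integral by $y=(s-u)w+z$ with $\sum_jz_j=0$. Differentiation in $u$ gives
\begin{equation}\label{eq:score}
\Lambda(s)=\int\Big\{\ell_w(y)-\sum_{j\ge2}w_j\frac{\rho_j'}{\rho_j}(y_j)\Big\}\,\nu_s(dy),
\qquad
\ell_w=\Big(\sum_{j\ge2}w_j\partial_j\varphi-\partial_1\varphi\Big)(u,\cdot).
\end{equation}
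Each term is integrable because $\rho_j'$ is bounded.

We claim that $\nu_s\st\nu_t$ for $s<t$. For $n=2$ these are point masses and the claim is clear. For $n\ge3$, the function $\varphi(u,\cdot)$ satisfies \eqref{eq:local} in dimension $n-1$ on a section of $D$, which is an open cell. Indeed, freezing a coordinate does not decrease $\gamma$ and does not increase $\tau$. The induction hypothesis gives the claim outside a null set of values of the sum. Weak continuity of $s\mapsto\nu_s$ extends it to all values.

Choose $Y\le Y'$ with laws $\nu_s$ and $\nu_t$. Then $(Y'-Y)/(t-s)$ is a probability vector. The functions $-\rho_j'/\rho_j$ are nondecreasing, so \eqref{eq:score} gives
\[
\Lambda(t)-\Lambda(s)\ge\EE\{\ell_w(Y')-\ell_w(Y)\}.
\]
Let $M=(\partial^2_{jk}\varphi-\partial^2_{1k}\varphi)_{j,k\ge2}$, so that $\partial_k\ell_w=(w^\top M)_k$. Since $M$ is uniformly continuous on the convex set $\overline D$,
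\begin{equation}\label{eq:dini}
\liminf_{t\downarrow s}\frac{\Lambda(t)-\Lambda(s)}{t-s}\ \ge\ \int\min_{k\ge2}(w^\top M)_k\,d\nu_s .
\end{equation}
A continuous function whose lower right derivative is everywhere nonnegative is nondecreasing. So it remains to find, for each $s$, a vector $w$ for which the right side of \eqref{eq:dini} is nonnegative. For $n=2$ this is immediate, since $M_{22}\ge g$.

\emph{Step 3: choice of $w$ for $n\ge3$.} Expectations and norms now refer to $\nu_s$. Gradients are taken along the affine space $\{x_1=u,\ S=s\}$. By the minimax theorem there are probability vectors $w,v$ and a number $\lambda$ with
\[
\min_k\,(w^\top\EE M)_k=\lambda=\max_j\,((\EE M)v)_j .
\]
Let $f$ be any of the Lipschitz functions $g$, $(w^\top M)_k$, $(Mv)_j$. The definition of $\tau$, together with \eqref{eq:lip} and \eqref{eq:local}, gives
\[
|\nabla f|\le\tau\le\frac{g^{3/2}}{13\log n}\qquad\text{almost everywhere.}
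\]
By Lemma \ref{lem:energy} and the log-concavity of the $\rho_j$, the potential of $\nu_s$ has Hessian at least $g\,\Id$. Proposition \ref{prop:BL}, with $p=2\log n\ge2$, yields
\[
\|f-\EE f\|_p\le\theta\|g\|_p,\qquad\theta=\frac{2\sqrt2}{13}.
\]
Taking $f=g$ gives $\EE g\ge(1-\theta)\|g\|_p$. For any family of at most $n$ of these functions, the maximum of $|f-\EE f|$ has mean at most $n^{1/p}\theta\|g\|_p=\sqrt e\,\theta\|g\|_p$. By the definition of $\gamma$ we have $g\le\max_j(Mv)_j$ at every point. Hence
\[
\EE g\le\lambda+\sqrt e\,\theta\|g\|_p,
\qquad
\EE\min_k(w^\top M)_k\ge\lambda-\sqrt e\,\theta\|g\|_p .
\]
Combining the three bounds, and using $(1+2\sqrt e)\theta<0.94$, we conclude that
\[
\EE\min_k(w^\top M)_k\ge\big\{1-(1+2\sqrt e)\theta\big\}\|g\|_p\ge0 .\qedhere
\]
\end{proof}

\subsection{A criterion without third derivatives}

The third derivatives can be removed by conditioning repeatedly on the sum of two independent copies. Duplication of variables is a classical device for correlation inequalities \cite{Ginibre} and for problems with Gaussian extremizers \cite{Lieb}. It applies here because condition (iii) involves only covariances.

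\begin{cor}\label{cor:average}
Let $\Omega\subset\RR^n$ be an open cell and $\varphi\in C^2(\Omega)$. Suppose that for all $i$, $u$ and $s$, every convex combination of the matrices
\[
\Hess\varphi(x),\qquad x\in\Omega,\quad x_i=u,\quad S(x)=s,
\]
satisfies the maximum principle. Then every probability density proportional to \eqref{eq:weighted} has the hereditary property.
\end{cor}

For $n=2$ each of these sets has at most one point, and the hypothesis is again \eqref{eq:SW}.

\begin{proof}
Fix $T>0$ and a compact convex set $\mathcal K$ of symmetric matrices on which $\gamma\ge\delta>0$. Let $\mathcal C_k$ be the class of laws with a density $e^{-\psi}$ on some bounded open cell, where $\psi\in C^3$, $\Hess\psi\in2^k\mathcal K$, and the function $\tau$ associated with $\psi$ is at most $2^kT$. We first show that all laws in $\mathcal C_0$ have the hereditary property.

For large $k$ we have $2^k\delta\ge(13\cdot2^kT\log n)^{2/3}$. By Theorem \ref{thm:local}, $\cov(X_i,S)\ge0$ then holds throughout $\mathcal C_k$. Now let $k$ be arbitrary, and let $X,X'$ be independent with the same law in $\mathcal C_k$, carried by the cell $D$. Given $X+X'=m$, the vector $X$ has density proportional to $e^{-\psi(x)-\psi(m-x)}$ on the cell $D\cap(m-D)$. This law has mean $m/2$, and it belongs to $\mathcal C_{k+1}$ because $\mathcal K$ is convex. Moreover
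\[
\cov(X_i,S)=\tfrac12\,\EE\big[(X_i-X_i')(S(X)-S(X'))\big]=2\,\EE\big[\cov(X_i,S\mid X+X')\big].
\]
By downward induction on $k$, we have $\cov(X_i,S)\ge0$ throughout $\mathcal C_0$. Since $\mathcal C_0$ is stable under conditioning on cells, its members satisfy (iii).

We turn to the corollary. By Remark \ref{rem:TV}, and by truncating and smoothing as in Step 1 above, we may assume that the $\rho_j$ are smooth and positive on the sides of a smaller open cell, which we call $\Omega$ again. We absorb them into $\varphi$, and we also add $\epsilon|x|^2$ to $\varphi$. By Lemma \ref{lem:energy}, all the convex combinations in the statement now have $\gamma>0$.

Fix $i$, an inner cell $D$ and a point $(u,s)\in\Pi$. The Hessians on $\{x\in\overline D:x_i=u,\ S(x)=s\}$ have a compact convex hull on which $\gamma>0$. Let $\mathcal K$ be a compact convex neighbourhood of this hull on which $\gamma$ is still positive. For small $\eta$, the Hessian of $\varphi$ lies in the interior of $\mathcal K$ on the closure of the cell
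\[
D'=\{x\in D:\ |x_i-u|<\eta,\ |S(x)-s|<\eta\}.
\]
By mollifying $\varphi$, we see that the law of $X$ given $X\in D'$ is a limit in total variation of laws that belong to $\mathcal C_0$, each for some $T$. So it has the hereditary property. By (iv), inequality \eqref{eq:super} holds for $F_{i,D}$ near $(u,s)$. Corollary \ref{cor:super} finishes the proof.
\end{proof}

\subsection{Necessity of the maximum principle}

The hereditary property of a single density does not force the maximum principle at every point. This follows from Example \ref{ex:osc} and Lemma \ref{lem:energy}. The principle does become necessary for Gaussian laws, and for high powers of a density when log-concave weights are allowed.

\begin{prop}\label{prop:necessary}
(a) A nondegenerate Gaussian vector with covariance matrix $H^{-1}$ has the hereditary property if and only if $\gamma(H)\ge0$.

(b) Let $\varphi\in C^3(\Omega)$, and consider the probability densities proportional to $e^{-\beta\varphi}\prod_j\rho_j\,\one_\Omega$ with log-concave $\rho_j$. If $\inf_\Omega\gamma(\Hess\varphi)>0$ and $\tau$ is bounded, then for all large $\beta$ they all have the hereditary property. If $\inf_\Omega\gamma(\Hess\varphi)<0$, then for all large $\beta$ one of them fails to have the monotonicity property.
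\end{prop}

\begin{proof}
The positive statements follow from Theorem \ref{thm:local}. In (a) we have $\tau=0$, and in (b) both $\gamma$ and $\tau$ are multiplied by $\beta$.

Suppose that $\gamma(H)<0$. Choose $J$ of least cardinality for which there are $i\notin J$ and $v\in\Sigma_J$ with
\begin{equation}\label{eq:violate}
(Hv)_j<(Hv)_i\qquad\text{for all }j\in J .
\end{equation}
The principal submatrix $H_J$ then satisfies the maximum principle. If $H$ is not positive definite, replace it by $H+\epsilon\,\Id$ with $\epsilon>0$ small; otherwise put $\epsilon=0$. This preserves \eqref{eq:violate} and the minimality of $J$. By Lemma \ref{lem:energy}, $H$ is now positive definite on $E=\{z\in\RR^J:S(z)=0\}$.

Let $w$ minimize $w^\top Hw$ over $\Sigma_J$, with minimum $c$. Then $(Hw)_j\ge c$ on $J$, with equality on the support of $w$. The maximum principle for $H_J$ gives $(Hw)_j=c$ for all $j\in J$.

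We claim that $\lambda=(Hw)_i-c$ is positive. Otherwise $v\ne w$, and $v+r(v-w)$ satisfies \eqref{eq:violate} for every $r\ge0$. For some $r\ge0$ this is a probability vector supported on a proper subset of $J$, contrary to minimality.

Consider the density proportional to $e^{-x^\top Hx/2}$ on $\{x\in\RR^{J\cup\{i\}}:0<x_i<1,\ 0<S(x)<1\}$. Write $x=u(e_i-w)+sw+z$, where $z\in E$ and $e_i$ is the $i$th basis vector. Since $w^\top Hz=0$, integration over $z$ shows that $(X_i,S)$ has a density of the form $h_1(u)h_2(s)e^{-\lambda us}$ on $(0,1)^2$. By \eqref{eq:sym}, its covariance is negative. Now confine the coordinates in $J$ to long bounded intervals, and let those outside $J\cup\{i\}$ range over short intervals around $0$. By continuity we obtain a bounded box $B\subset\RR^n$ such that
\begin{equation}\label{eq:negative}
\cov(X_i,S\mid0<S<1)<0\quad\text{under the density proportional to }e^{-x^\top Hx/2}\one_B(x).
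\end{equation}
This proves (a), since the hereditary property is invariant under translations.

For (b), apply the construction to $\Hess\varphi(x^*)$ at a point $x^*$ where $\gamma<0$. Let $B_j$ be the sides of $B$, and take
\[
\rho_j(t)=\exp\big\{\beta\,\partial_j\varphi(x^*)\,t-\tfrac12\epsilon\beta(t-x_j^*)^2\big\}\,\one_{B_j}\big(\sqrt\beta\,(t-x_j^*)\big).
\]
By Taylor's formula, the law of $\sqrt\beta\,(X-x^*)$ converges in total variation to the law in \eqref{eq:negative}. For large $\beta$, therefore, $X_i$ and $S$ are negatively correlated given that $S$ lies in a certain interval. This excludes the monotonicity property.
\end{proof}

\subsection{An example and a counterexample}

Let $\Omega=\{x\in\RR^3:-1<x_1<0,\ -1<S(x)<0\}$ and, up to a constant,
\[
\varphi(x)=\tfrac\epsilon2|x|^2+\chi(x_1+x_2)+\chi(x_1+x_3),
\]
where $\chi$ is convex, of class $C^3$, and zero on $(-\infty,0]$. The two arguments of $\chi$ add up to $x_1+S(x)<0$, so at most one of them is positive. Every Hessian therefore has the form $\epsilon\,\Id+c\,\xi\xi^\top$, with $c\ge0$ and $\xi=(1,1,0)$ or $\xi=(1,0,1)$. Directly from the definitions,
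\[
\gamma(\Id+c\,\xi\xi^\top)=\min_{0\le t\le1}\max\{t,\,1-(1+c)t\}=\frac1{2+c},
\qquad\tau\le\sup|\chi'''| .
\]

\begin{ex}[Beyond convex sets of Hessians]\label{ex:slow}
Take $\epsilon=1$. Let $\chi''$ increase from $0$ until it reaches the constant value $4$, with $|\chi'''|\le1/250$. Then $\gamma\ge1/6$, while the right side of \eqref{eq:local} is less than $0.15$. So the hereditary property holds.

Each line $\{x_1=u,\ S=s\}$ in $\Omega$ carries both Hessians with $c=4$. Their mean satisfies
\[
H=\begin{pmatrix}5&2&2\\2&3&0\\2&0&3\end{pmatrix},\qquad H^{-1}(1,1,1)^\top=\tfrac17(-1,3,3)^\top .
\]
Under the Gaussian law with precision matrix $H$, the pair $(X_1,S)$ is negatively correlated. By \eqref{eq:sym} it remains so after restriction to $\Omega$. Hence no valid criterion of the form ``$\Hess\varphi$ takes its values in $\mathcal K$'', with $\mathcal K$ convex, applies to this example. Neither does Corollary \ref{cor:average}.
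\end{ex}

\begin{ex}[The margin cannot be omitted]
Take $\chi(t)=t_+^4$. For $\epsilon=0$, integration in the variable $x_1+x_2$ shows that $(X_1,S)$ has density proportional to $2\Gamma(5/4)-u-s$ on $(-1,0)^2$. The logarithm of this function has a negative mixed derivative, so $\cov(X_1,S)<0$ by \eqref{eq:sym}. The covariance stays negative for small $\epsilon>0$. For such $\epsilon$ we have $\gamma(\Hess\varphi)>0$ at every point of $\Omega$, and yet the monotonicity property fails.
\end{ex}

\section{Proofs for Section \ref{sec:tools}}\label{sec:proofs}

\begin{proof}[Proof of Proposition \ref{prop:hoeffding}]
If $U\ge c_0$, then $U=c_0+\int_{c_0}^\infty\one_{\{U>c\}}\,dc$, and Fubini's theorem gives \eqref{eq:layer}. For \eqref{eq:kernel}, write $b(Y)=b(y_0)+\int b'(y')\one_{\{Y>y'\}}\,dy'$, do the same for $a$, and note that $\cov(\one_{\{Y>y\}},\one_{\{Y>y'\}})=K(y,y')$.
\end{proof}

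\begin{proof}[Proof of Corollary \ref{cor:density}]
Since $V'f=-f'$,
\[
\cov(\one_{\{Y>y\}},V'(Y))=f(y)-f(y_1)-(1-G(y))\{f(y_0)-f(y_1)\}.
\]
Apply the first identity in \eqref{eq:kernel} with $b=V'$.
\end{proof}

The proof of Proposition \ref{prop:TP} uses the next lemma twice.

\begin{lem}\label{lem:interval}
Let $W$ and $T$ be bounded. Suppose that $\cov(W,T\mid T\in I)\ge0$ for every interval $I$ of positive probability. Then $\EE[W\mid T\in I]\le\EE[W\mid T\in I']$ for all intervals $I<I'$ of positive probability.
\end{lem}

\begin{proof}
We may replace $W$ by $m(T)=\EE[W\mid T]$. We may also take $T=Q(\zeta)$, where $Q$ is the quantile function of $T$ and $\zeta$ is uniform on $(0,1)$. Put
\[
N(r)=\int_0^rm(Q(v))\,dv,\qquad
\mathcal Z=[0,1]\setminus\bigcup_t\big(\PP(T<t),\PP(T\le t)\big).
\]
The set $\mathcal Z$ is closed and carries the measure $dQ$. If $c\in\mathcal Z$ and $0<v<c<v'<1$, then $Q(v)<Q(v')$. Consequently, up to null sets, the events $\{T\in I\}$ of positive probability are exactly the events $\{a<\zeta<b\}$ with $a<b$ in $\mathcal Z$. The conditional mean of $W$ on such an event is the slope of the chord of $N$ over $[a,b]$. So it suffices to prove that $N$ is convex on $\mathcal Z$.

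Suppose it is not. Then there are $a<c<b$ in $\mathcal Z$ and an affine function $\ell$ such that $N\le\ell$ at $a$ and $b$, while $N(c)>\ell(c)$. Move $a$ and $b$ to the points of the closed set $\mathcal Z\cap\{N\le\ell\}$ nearest to $c$ on either side. Then replace $\ell$ by the chord of $N$ over the new interval $[a,b]$, which does not increase $\ell$ there. Now $N-\ell$ vanishes at $a$ and $b$ and is positive on $\mathcal Z\cap(a,b)$. The measure $dQ$ charges $(a,b)$, because $c\in\mathcal Z$. Integration by parts gives
\[
(b-a)\cov(W,T\mid a<\zeta<b)=\int_a^bQ\,d(N-\ell)=-\int_{(a,b)}(N-\ell)\,dQ<0,
\]
contrary to the hypothesis.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:TP}]
Fix $I<I'$. We may assume that $\PP(T\in I\cup I')>0$. For any interval $A$, Lemma \ref{lem:interval} under $\PP(\cdot\mid U\in A)$ gives
\[
\EE[U\mid U\in A,\,T\in I]\le\EE[U\mid U\in A,\,T\in I']
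\]
whenever both sides are defined. Let $\PP'=\PP(\cdot\mid T\in I\cup I')$ and $W=\one_{\{T\in I'\}}$. Under $\PP'$ it follows that $\cov(W,U\mid U\in A)\ge0$ for every interval $A$ of positive probability. (If one side of the display is undefined, this covariance is zero.) A second application of the lemma, with $U$ in the role of $T$, gives
\[
\PP'(T\in I'\mid U\in A)\le\PP'(T\in I'\mid U\in A')\qquad\text{for }A<A'.
\]
Clearing denominators yields \eqref{eq:TP}. If one of these conditioning events is null, both sides of \eqref{eq:TP} vanish.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:BL}]
The Brascamp--Lieb inequality \cite{BL}, in its form for open convex sets \cite{BoL}, states that $\var h\le\EE[\nabla h^\top(\Hess\psi)^{-1}\nabla h]$ for smooth $h$. Hence $\var h\le\EE[|\nabla h|^2/g]$, and this extends to Lipschitz $h$ by mollification.

We may assume that $f$ has median $0$. Put $\phi=g^{-1/2}|\nabla f|$. Each of the functions $h=f_+^{p/2}$ and $h=f_-^{p/2}$ vanishes with probability at least $1/2$, so $\EE h^2\le2\var h$. Adding the two resulting bounds and applying H\"older's inequality gives
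\[
\EE|f|^p\le\frac{p^2}2\,\EE\big[|f|^{p-2}\phi^2\big]\le\frac{p^2}2\,\|f\|_p^{p-2}\|\phi\|_p^2 .
\]
Therefore $\|f-\EE f\|_p\le2\|f\|_p\le\sqrt2\,p\,\|\phi\|_p$.
\end{proof}

\end{document}
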